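# The Subdivision Rule of Horst and Thoai: Generic Convergence, a Convex Counterexample and Undecidable Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst and Thoai proved that their branch and bound algorithm for quadratic programming converges under exhaustive subdivision, but they implemented it with a heuristic rule governed by a threshold σ. We determine how far their theorem extends to this rule. We assume exact arithmetic, basic solutions of the linear programs, and bisection whenever the prescribed division is trivial. The algorithm then terminates for every positive tolerance if $n\le2$, and in every dimension for almost every linear term of the objective. For all $n\ge3$ and $\sigma\le1/2$ it fails to converge on a strictly convex problem. In one fixed dimension, with a fixed starting simplex and the suggested threshold $1/(2n^2)$, it is undecidable whether the algorithm reaches a given positive tolerance.

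**Keywords:** general quadratic programming problem, branch and bound algorithm, simplicial subdivision, convergence, undecidability

## 1. Introduction

This article concerns the problem

$$\min\{f(x)=xQx+qx : x\in D\},\qquad D=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\},\tag{QP}$$

where $Q$ is a real $(n\times n)$-matrix, $A$ has $m$ rows, and $D$ is nonempty and bounded. Its optimal value is denoted by $f^*$.

Horst and Thoai [5] solve (QP) by a simplicial branch and bound algorithm in which each bound is obtained from $n+2$ linear programs. They prove convergence when the subdivision is exhaustive, i.e., when every infinite nested sequence of simplices shrinks to a point. Their computations use another rule, which they found more efficient [5, Remark 3.2]. It divides a simplex radially at the solution of the last linear program if the positive barycentric coordinates of that solution are at least σ, and bisects it otherwise. They suggest $\sigma=1/(2n^2)$ and make no convergence claim for this rule.

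Division at the solution of the relaxation is known as ω-subdivision. For concave minimization with the classical bounds, its convergence was proved by Locatelli and Raber [9] and, for cones, by Jaumard and Meyer [6]; see also Kuno and Ishihama [8]. These results rely on the relaxation being exact at the vertices of the partition, which is not so in [5]. Raber [11] showed that a generalized ω-subdivision can fail for another relaxation when the constraints are nonconvex. Mixtures of radial divisions and bisections were studied by Tuy [12], and Dickinson [2] refuted several plausible geometric criteria for exhaustiveness. None of these results decides the convergence of the rule in [5].

Our purpose is to settle this question. Under the conventions of Section 2 we prove the following.

1. For every $\sigma>0$ and every tolerance $\varepsilon>0$, the algorithm terminates if $n\le2$. For arbitrary $n$ it terminates unless $q$ lies in a countable union of hyperplanes determined by $Q$, $D$ and the starting simplex.
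2. For $n\ge3$ and $\sigma\le1/2$ exceptions exist, even with positive definite $Q$. Both ranges are best possible, since for $\sigma>1/2$ the rule always bisects.
3. For some fixed $n$ and $m$, a fixed starting simplex and every $\sigma\le1/(9n)$, termination with a positive tolerance is undecidable for rational data with symmetric $Q$. No computable function of the input length bounds the number of iterations of the terminating runs.

The last result uses the known idea of simulating a machine by a piecewise affine map (cf. [1, 7]). Computations have also been embedded in runs of the simplex method, which yields NP-hardness and PSPACE-hardness results [3, 4]. Here the simulated computation may be arbitrarily long although the dimension is fixed.

Section 2 recalls the algorithm and Section 3 proves the convergence theorem. Sections 4 and 5 contain the convex example and the undecidability result.

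## 2. The algorithm

Put $B(x,\xi)=xQ\xi+qx$, so that $f(x)=B(x,x)$. Let $S$ be a simplex of any dimension that meets $D$, with vertices $v^j$ and barycentric coordinates (or *weights*) $\lambda_j(x)$. Define

$$c_S(v)=\min_{\xi\in S\cap D}B(v,\xi),\qquad \delta_S(x)=\sum_j\lambda_j(x)\,c_S(v^j),\qquad \mu(S)=\min_{x\in S\cap D}\delta_S(x).$$

We call $c_S(v^j)$ the *cost* of $v^j$. The linear programs for the costs are the *vertex programs*, and the one for $\mu(S)$ is the *master program*. If $S$ misses $D$, then $\mu(S)=+\infty$. For an $n$-simplex, $\mu(S)$ is the bound of [5, Theorem 3.1].

The function $c_S$ is concave, so $\delta_S\le c_S$ on $S$. Since $f(x)=\sum_j\lambda_j(x)B(v^j,x)$, we also have

$$0\le f(x)-\delta_S(x)\le \max_j\|Q^Tv^j\|\,\operatorname{diam}S\qquad(x\in S\cap D).\tag{1}$$

The algorithm starts from an $n$-simplex containing $D$ and keeps a list of simplices. The upper bound γ is the least value of $f$ at the solutions of all vertex and master programs solved so far. The lower bound μ is the least $\mu(S)$ in the list. The algorithm stops if $\gamma-\mu\le\varepsilon$ or the list is empty. Otherwise it divides a simplex with $\mu(S)=\mu$ and replaces it by those children whose bounds are below the updated γ.

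The children of a *radial division* at $x$ arise by substituting $x$ for one vertex of positive weight. A *bisection* is the radial division at the midpoint of a longest edge.

**Rule $(R_\sigma)$.** *Let $x^*$ be the computed solution of the master program for $S$. If $x^*$ is not a vertex of $S$ and all its positive weights are at least σ, divide $S$ radially at $x^*$. Otherwise bisect $S$.*

Throughout, $\sigma>0$, arithmetic is exact, and $x^*$ is a vertex of $S\cap D$, as it is when the simplex method is used. Ties may be broken arbitrarily.

**Remark 2.1**

(a) The case in which $x^*$ is a vertex of $S$ is not mentioned in [5]. A radial division would then reproduce $S$ forever, as happens for $f(x)=x^2-x$ on $S=D=[0,1]$. We therefore bisect. The negative results below do not depend on this convention.

(b) Bounds and radial divisions are unaffected by an affine change of variables applied to $S$, $D$ and both arguments of $B$. Adding a constant to $B$ shifts all bounds by that constant.

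## 3. Convergence of the algorithm

We first describe the only way in which exhaustiveness can fail.

**Lemma 3.1** *Let $\{S_k\}$ be an infinite sequence of $n$-simplices meeting $D$, where $S_{k+1}$ is a child of $S_k$ under $(R_\sigma)$. Let $x^k$ be the computed solution of the master program for $S_k$. Assume that $F=\bigcap_kS_k$ is not a point. Then:*

(a) *Only finitely many of the divisions are bisections.*

(b) *For large $k$, $F$ is a proper face of $S_k$, and it has a vertex outside $D$.*

(c) *$\mu(S_k)\to\mu(F)$, and every accumulation point of $\{x^k\}$ minimizes $\delta_F$ on $F\cap D$.*

(d) *The sequence $\{x^k\}$ does not converge.*

**Proof:** A vertex of $S_k\cap D$ is not a proper convex combination of feasible vertices of $S_k$. Hence

$$\text{if the rule divides radially at }x^k,\text{ some vertex of }S_k\text{ outside }D\text{ has weight}\ge\sigma\text{ in }x^k.\tag{2}$$

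(a) Accumulation points of sequences $y^k\in S_k$ lie in $F$, and $\operatorname{diam}S_k$ decreases to $\Delta=\operatorname{diam}F>0$. Let $z$ be an extreme point of $F$. If $y^k\to z$ along a subsequence, and vertices $u^k$ of $S_k$ have weights in $y^k$ bounded away from zero, then $u^k\to z$ along that subsequence.

We claim that $z$ is not a limit of pairwise distinct vertices of the simplices $S_k$. Apart from the initial ones, such vertices are bisection midpoints or radial division points $x^k$.

Midpoints cannot tend to $z$, because both ends of edges of length at least Δ would then tend to $z$. If radial division points tend to $z$, then $z\in D$, and by (2) there are infeasible vertices $u^k\to z$. These differ from $z$, so infinitely many of them are distinct. Being infeasible, they are initial vertices or midpoints, which has just been excluded. This proves the claim.

Suppose that there are infinitely many bisections. Along a subsequence, the ends of the bisected edges tend to two points of $F$ at distance Δ, and such points are extreme. Each bisection discards one end, which belongs to no later simplex. The discarded ends are thus pairwise distinct, contrary to the claim.

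(b) Let each new vertex inherit the index of the vertex it replaces, and let $J\ne\emptyset$ be the set of indices replaced infinitely often. Omitting finitely many steps, we may assume that no bisection occurs, that the vertices with index outside $J$ are constant, and that those with index in $J$ are earlier points $x^l$, hence feasible.

Let $F'$ be the convex hull of the constant vertices, and let $\rho_k$ be the largest distance of a vertex of $S_k$ from $F'$. The infeasible vertex in (2) is constant, so $F'\neq\emptyset$ and $\operatorname{dist}(x^k,F')\le(1-\sigma)\rho_k$. Thus $\rho_k$ is nonincreasing, and it has shrunk by the factor $1-\sigma$ once all indices in $J$ have been replaced again. Hence $\rho_k\to0$ and $F=F'$.

(c) The compact sets $S_k\cap D$ decrease to $F\cap D$. Therefore $c_{S_k}\le c_F$, and $c_{S_k}(y^k)\to c_F(y)$ whenever $y^k\to y$. The inequality and (b) give $\mu(S_k)\le\mu(F)$.

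Take any subsequence along which $x^k\to\bar x$, the vertices of $S_k$ tend to points $\bar v^j\in F$, and the weights of $x^k$ tend to $\bar\lambda_j$. Along it,

$$\mu(F)\ge\lim\mu(S_k)=\sum_j\bar\lambda_jc_F(\bar v^j)\ge\sum_j\bar\lambda_j\delta_F(\bar v^j)=\delta_F(\bar x)\ge\mu(F).$$

This proves (c), and it also shows that

$$c_F(\bar v^j)=\delta_F(\bar v^j)\quad\text{whenever }\bar\lambda_j>0.\tag{3}$$

(d) Suppose that $x^k\to\bar x$. Then all vertices with index in $J$ tend to $\bar x$. Write $x^k=\theta_ky^k+(1-\theta_k)\tilde y^k$, where $y^k\in F$ and $\tilde y^k$ is a convex combination of those vertices. By (2), $\theta_k\ge\sigma$, so $y^k\to\bar x$.

For large $k$, every vertex of positive weight in $\bar x$ therefore has positive weight in $x^k$. In other words, every constraint of $S_k$ active at $x^k$ is active at $\bar x$. For large $k$ the same holds for the constraints of $D$. A vertex of $S_k\cap D$ is determined by its active constraints, so $x^k=\bar x\in F$. But $x^k$ has positive weight on the vertex it replaces, which is not a vertex of $F$. This is a contradiction. □

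**Theorem 3.2** *With Rule $(R_\sigma)$, the algorithm terminates for all $\sigma>0$ and $\varepsilon>0$ in each of the following cases:*

(a) *$n\le2$;*

(b) *$q$ lies outside a certain countable union of hyperplanes, which depends only on $Q$, $D$ and the starting simplex.*

**Proof:** Suppose that the run is infinite. By König's lemma there is an infinite nested sequence $\{S_k\}$ of divided simplices. The stopping test failed before each division, so

$$f(y)>\mu(S_k)+\varepsilon\quad\text{for each of the }n+2\text{ points }y\text{ computed for }S_k.\tag{4}$$

By (1), applied to $x^k$, the diameters do not tend to zero. Lemma 3.1 now shows that $\delta_F$ has at least two minimizers on $F\cap D$.

(a) Necessarily $n=2$, $F$ is an edge $[u,u']$, and $\delta_F\equiv\mu(F)$. For large $k$ the third vertex of $S_k$ is $x^{k-1}$, and its weight in $x^k$ is at least σ. The sequence $\{x^{k-1}\}$ has at least two accumulation points in $F\cap D$, and one end of $F$ is infeasible. So some accumulation point $\bar v$ lies in the relative interior of $F$. By (3), $c_F(\bar v)=\mu(F)$.

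Along a further subsequence, the solutions of the vertex programs for $x^{k-1}$ tend to some $\xi\in F\cap D$ with $B(\bar v,\xi)=\mu(F)$. Since $B(u,\xi)$ and $B(u',\xi)$ are at least $\mu(F)$, the affine function $B(\cdot,\xi)$ is constant on $F$. Thus $f(\xi)=\mu(F)$, contrary to (4).

(b) Consider all simplices obtainable from the starting simplex by finitely many bisections and radial divisions at vertices of $S\cap D$. This family is countable and independent of $q$.

For each face $F$ of a member that meets $D$, we have $\delta_F(x)=qx+\ell_F(x)$, with $\ell_F$ independent of $q$. If $\delta_F$ has two minimizers, then

$$q(z-z')=\ell_F(z')-\ell_F(z)$$

for two distinct vertices $z,z'$ of $F\cap D$. These equations define countably many hyperplanes. □

## 4. A strictly convex counterexample

Consider Problem (QP) in the variables $z\in\mathbb R^3$ with

$$Q=\begin{pmatrix}90&0&24\\0&90&54\\24&54&39\end{pmatrix},\qquad q=\begin{pmatrix}-90\\-90\\-88\end{pmatrix},$$

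$$3z_1+z_3\ge1,\qquad 3z_2+2z_3\ge1,\qquad z_1+z_2+z_3\le1,\qquad z\ge0.$$

We start from $\{z\ge0: z_1+z_2+z_3\le1\}$, which is one of the choices recommended in [5].

**Theorem 4.1** *In this problem $Q$ is positive definite and $f^*\ge-54$. For every $\sigma\le1/2$, all lower bounds μ of the algorithm are less than $-60$. Hence it does not terminate for any $\varepsilon\le6$.*

**Proof:** Substitute $x=(3z_1+z_3,\ 3z_2+2z_3,\ z_3)$. The data become

$$Q=\begin{pmatrix}10&0&-2\\0&10&-2\\-2&-2&1\end{pmatrix},\qquad q=(-30,-30,2)^T,$$

and the leading principal minors are $10$, $100$ and $20$.

Let $e^l$ denote the unit vectors. For $k\ge1$ put $t_k=2^{1-k}$ and

$$a^k=\begin{cases}(1,2,t_k),&k\text{ odd},\\(2,1,t_k),&k\text{ even},\end{cases}\qquad S_k=[0,3e^1,3e^2,a^k].$$

The starting simplex is $S_1$, and $D=\{x\in S_1:x_1,x_2\ge1\}$. On $D$ we have $s:=x_1+x_2\in[2,3]$ and $x_3\in[0,1]$. Therefore

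$$f(x)\ge5s^2-30s+x_3^2+(2-4s)x_3\ge5s^2-34s+3\ge-54.$$

Fix $k$, write $t=t_k$ and $a=a^k$, and let $\{i,j\}=\{1,2\}$ with $a_i=2$ and $a_j=1$. The weights of $x$ in $S_k$ are $\tau=x_3/t$ on $a$, $(x_l-\tau a_l)/3$ on $3e^l$, and $1-s/3$ on the origin.

Every $\xi\in S_k\cap D$ thus satisfies $\xi_l\ge1$ and $\xi_3\le t\xi_l/a_l$ for $l=1,2$. It follows that, over $S_k\cap D$,

$$\min e^lQ\xi=10-2t/a_l,\qquad \min aQ\xi=30-7t+t^2/2.$$

The first minimum is attained at $a$ for $l=j$, and at $(1,1,t/2)$ for $l=i$. For the second, write

$$aQ\xi=(20-2t)\xi_i+(10-2t)\xi_j-(6-t)\xi_3$$

and use $\xi_3\le t\xi_i/2$. The minimum is attained at $(1,1,t/2)$. Consequently

$$\delta_{S_k}(x)=-20s-t\,[\,x_i+2x_j+(1-t/2)\tau\,].$$

Since $\tau\le x_i/2$, the bracket is at most $2s-(1/2+t/4)x_i$. The master program therefore has the unique solution $s=3$, $x_i=1$, $\tau=1/2$, and its value is below $-60$. This solution is

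$$a^{k+1}=\tfrac12a^k+\tfrac12(3e^j).$$

Both weights equal $1/2$, so the rule divides $S_k$ radially, and $S_{k+1}$ is one of the children. This child is kept because $\gamma\ge-54$. Hence the list always contains some $S_k$, and $\mu<-60$. □

**Remark 4.1** The example extends to every $n>3$. Add variables constrained to be zero, add their squares to $f$, and start from the unit simplex. Feasible points have weight zero on the new vertices, so the proof is unchanged.

## 5. Undecidability of termination

A *counter machine* has finitely many counters with values in $\{0,1,2,\dots\}$ and finitely many labelled instructions. Label 1 means "halt". Every other instruction has one of two forms:

- increase a counter and go to a given label;
- if a counter is positive, decrease it and go to one label, and otherwise go to another.

By Minsky [10], there is a fixed counter machine for which it is undecidable whether a given configuration leads to a halt. We fix such a machine. It suffices to consider starting configurations that do not halt in fewer than two steps.

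**Theorem 5.1** *There are integers $n\ge9$ and $m$ with the following property. Let $\varepsilon\in(0,1]$ be rational. From each such starting configuration one can compute a problem* (QP) *with $n$ variables, $m$ constraints, rational data and symmetric $Q$, whose feasible set lies in*

$$S^0=[\tfrac12e^1,e^1,e^2,\dots,e^n].$$

*Run the algorithm from $S^0$ with tolerance ε, any $\sigma\le1/(9n)$ and any way of breaking ties.*

(a) *If the machine halts after $N$ steps, the algorithm stops after exactly $N-2$ divisions.*

(b) *If the machine does not halt, the algorithm does not stop, and $\gamma>f^*+1$ throughout.*

The range of σ includes $1/(2n^2)$.

**Corollary** *For these $n$, $m$, $S^0$, σ and ε, termination of the algorithm on rational data with symmetric $Q$ is undecidable. No computable function of the input length bounds the number of iterations of the terminating runs.*

Indeed, such a bound would decide the halting problem.

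The construction extends that of Section 4. The two oscillating coordinates become the masses of two registers. In each step, the current simplex pins the content of one register, and the master program writes the next configuration into the other. Further coordinates keep all other children from being selected, and keep the upper bound high until the machine halts.

### Coding of the machine

Represent a configuration by a vector $s=(\chi,\nu,\pi)\in[0,1]^d$. Here χ is the indicator vector of the label. A counter $c$ with value $N_c$ is represented by $\nu_c=2^{-N_c}$ and by $\pi_c=\min\{1,2-2\nu_c\}$, which is 1 if $N_c>0$ and 0 otherwise. Thus $s_1=1$ in a halting configuration and $s_1=0$ in all others.

Let $s'$ be the successor of $s$. For a fixed label $l\ne1$, the parts $\chi'$ and $\nu'$ are affine in $s$. An increase gives $\nu_c'=\nu_c/2$. A conditional decrease gives $\nu'_c=2\nu_c-1+\pi_c$, and its two target labels receive $\pi_c$ and $1-\pi_c$. So every coordinate of $s'$ is a minimum of affine functions of $s$.

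Add a large multiple of $1-\chi_l$ to the functions belonging to label $l$, and take the minimum over $l$. This gives one such formula for each coordinate, valid for all nonhalting configurations.

Define $R(s)\in\mathbb R^{d+1}$ and $E(s)\in\mathbb R^{d+3}$ by

$$R_j(s)=\frac{1+s_j}{3d}\ \ (1\le j\le d),\qquad R_0(s)=1-\sum_{j\ge1}R_j(s),\qquad E(s)=\Big(R(s),\,1-\frac{s_1}2,\,\frac{s_1}2\Big).$$

For all $s,\tilde s\in[0,1]^d$ and $0\le j\le d$,

$$1/(3d)\le R_j(s)\le2R_j(\tilde s).\tag{5}$$

Since $s$ is an affine function of $R(s)$, there are functions $\Theta_1,\dots,\Theta_d$ on $\mathbb R^{d+1}$, each a minimum of finitely many rational affine functions, such that

$$\Theta_j(R(s))=R_j(s')\quad\text{for every nonhalting configuration }s.$$

Let the integer $\Lambda\ge1$ bound their Lipschitz constants for the $\ell_1$-norm and their absolute values on $[0,2]^{d+1}$. Put

$$\eta=\frac1{50d\Lambda},\qquad K=400d^2,\qquad K'=72dK,\qquad \alpha=\frac{\varepsilon}{50},\qquad t_k=\frac{2^{1-k}\alpha}{64K'}.$$

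### The simplices and the feasible set

We work in convenient coordinates and pass to the form (QP) afterwards. Let $n=2d+7$. A point $x=(t,y_1,y_2)$ consists of a number $t$ and two *registers*

$$y_i=(r_i,g_i,h_i),\qquad r_i=(r_{i0},\dots,r_{id}).$$

We use the following affine functions of $x$:

$$p_i=\tfrac12\Big(\sum_{j\ge0}r_{ij}+g_i+h_i\Big),\quad P=p_1+p_2-2,\quad h=h_1+h_2,\quad \rho=\sum_i\sum_{j\ge1}r_{ij}.$$

Let $s^0,s^1,\dots$ be the run of the machine, and let $N\in\{2,3,\dots,\infty\}$ be its halting time. For finite $k$ with $1\le k\le N$, let $a^k$ have $t=t_k$, the content $2E(s^k)$ in its *fresh* register, and $E(s^{k-1})$ in its *old* register. The fresh register is $y_1$ for odd $k$ and $y_2$ for even $k$.

Let $S_k$ have the vertices $0$, $a^k$ and $6e$, where $e$ runs through the unit vectors of the $2d+6$ register coordinates. The weights of $x$ in $S_k$ are

$$\tau=t/t_k\ \text{ on }a^k,\qquad (x_e-\tau a^k_e)/6\ \text{ on }6e,\qquad (1-P)/3\ \text{ on }0.\tag{6}$$

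For $k<N$, the vector $a^{k+1}-\frac12a^k$ equals $2E(s^{k+1})-\frac12E(s^{k-1})$ in the old register of $a^k$ and vanishes elsewhere. By (5) it is nonnegative, so $S_{k+1}\subset S_k$.

If $k+1<N$, then $a^{k+1}$ has positive weight in $S_k$ precisely on $a^k$ and on the $r$- and $g$-vertices of that register. By (5),

$$\text{all these weights are at least }1/(18d)>1/(9n).\tag{7}$$

Let $D$ consist of all $x\in S_1$ that satisfy, for $i=1,2$,

$$\sum_{j\ge0}r_{ij}=g_i+h_i,\qquad 2h_i=3d\,r_{i1}-p_i,\tag{8}$$

$$p_i\ge1,\qquad h\le P\le1,\qquad g_i\ge\frac1{3d},\qquad r_{ij}\ge\frac1{3d}\quad(0\le j\le d),\tag{9}$$

$$r_{ij}\le2\Theta_j(r_{3-i})+3\Lambda(2-p_i)\qquad(1\le j\le d).\tag{10}$$

This is a rational polytope with a fixed number of constraints. It depends on the run only through $a^1$. On $D$, both sides of the first equation in (8) equal $p_i$. Moreover $1\le p_i\le2$, $0\le h\le P\le1$ and $0\le\rho\le3$.

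When $p_i=1$, condition (10) follows from the other constraints. Hence all $a^k$ belong to $D$. They satisfy $P(a^k)=1$, and $h(a^k)=0$ for $k<N$. If $N$ is finite, then $h(a^N)=1$.

Call $\xi\in D$ a *probe* if $P(\xi)=0$. At a probe, $p_1=p_2=1$ and $h=0$. For $k<N$, halve the fresh register of $a^k$ and replace $t_k$ by any $t\in[0,t_k/2]$. By (6), this gives a probe $\xi^k(t)\in S_k$.

### The objective function

Put $\beta_0=1$ and $\beta_j=1+\eta$ for $j\ge1$. Define the affine functions

$$w=P-(1-\alpha)h+Kt,\qquad w_{ij}=\alpha(p_i-1+h)-\beta_jt,\qquad \phi=K'h-P-\eta\rho,$$

and the biaffine function

$$\begin{aligned}B(x,\xi)={}&(1-P(x))(3+w(\xi))+\sum_i(g_i+h_i)(x)\,w(\xi)+\sum_{i,j}r_{ij}(x)\,w_{ij}(\xi)\\&+h(x)\,(\alpha P+K't)(\xi)+t(x)\,(\phi(\xi)-\tfrac52).\end{aligned}$$

At the fixed vertices, $B(v,\cdot)$ is as follows.

| Vertex $v$ | $B(v,\cdot)$ |
|---|---|
| origin | $9+3w$ |
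| $g_i$-vertex | $6w$ |
| $h_i$-vertex | $6(w+\alpha P+K't)$ |
| $r_{ij}$-vertex | $6w_{ij}$ |

Let $H\supset D$ be the affine subspace defined by (8). For $x\in H$,

$$\begin{aligned}B(x,\xi)={}&3(1-P(x))+3w(\xi)+\alpha\sum_ip_i(x)(p_i(\xi)-1)\\&+\alpha\,[\,2h(\xi)+P(x)h(\xi)+h(x)P(\xi)\,]\\&+(\phi(x)-2)\,t(\xi)+t(x)\,(\phi(\xi)-\tfrac52).\end{aligned}\tag{11}$$

These data can be brought into the form required by Theorem 5.1. Let $v$ be the $g_1$-vertex. By the table, $B(-v,\cdot)=2B(0,\cdot)-B(v,\cdot)\equiv18$. Apply the affine map that sends $-v$ to $0$, $v$ to $e^1$, and the other nonzero vertices of $S_1$ to $e^2,\dots,e^n$. It maps $S_1$ onto $S^0$ and turns $B-18$ into a function $xQ_0\xi+q_0x$.

Let Π be the orthogonal projector onto the direction space of the image of $H$. The bilinear part of (11) is symmetric, so $\Pi Q_0\Pi$ is symmetric. Hence so is

$$Q=Q_0\Pi+\Pi Q_0^T(I-\Pi).$$

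Since $Q\Pi=Q_0\Pi$, the vector $(Q_0-Q)\xi$ is the same for all feasible ξ. Adding it to $q_0$ gives a vector $q$ with $xQ\xi+qx=xQ_0\xi+q_0x$ for all $x$ and all feasible ξ. All these operations are rational.

By Remark 2.1(b), we may therefore follow the run in the original coordinates, with $f(x)=B(x,x)$, as long as no bisection occurs.

We record some estimates. On $D$ we have $w\ge\alpha P+Kt\ge0$. For $a=a^k$ with $k<N$ and for $\xi\in D$, formula (11) and $t(a)\le\alpha$ give

$$B(a,\xi)\ge(3K-6)\,t(\xi)-(\tfrac52+3\eta)\,t(a),\tag{12}$$

$$B(a,\xi)\le3K\,t(\xi)-\tfrac52\,t(a)\quad\text{if }\xi\text{ is a probe}.\tag{13}$$

Let $B^0$ arise from $B$ by setting $t(x)=t(\xi)=0$. For $x\in S_1$ and $\xi\in D$,

$$|B(x,\xi)-B^0(x,\xi)|\le(9K+7K'+19)\,t_1\le8K't_1=\alpha/8.\tag{14}$$

Together with (11), this yields

$$|f(x)-3(1-h(x))|\le10\alpha\qquad(x\in D).\tag{15}$$

### Lower bound estimation

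**Lemma 5.2** *For $1\le k<N$, the master program for $S_k$ has the unique solution $a^{k+1}$, and $-3t_k<\mu(S_k)<0$.*

**Proof:** Let $i$ be the index of the fresh register of $a^k$ and $i'$ that of the old one.

The probe $\xi^k(0)$ shows that the origin has cost 9 and that the $g$- and $h$-vertices have cost 0. By (12) and (13), the cost of $a^k$ is $-(\frac52+\eta\kappa)t_k$ for some $\kappa\in[0,3]$.

By (6), $t\le t_kp_l/p_l(a^k)$ on $S_k$ for $l=1,2$. Since $\alpha\ge2t_k$, it follows that

$$w_{lj}\ge-\beta_jt_k/p_l(a^k)\quad\text{on }S_k\cap D.$$

Equality holds at $\xi^k(t_k/2)$ for $l=i$, and at $a^k$ for $l=i'$. This determines the remaining costs. Using the weights (6), we obtain on $S_k\cap D$

$$\delta_{S_k}=3(1-P)-t_k(G_0+\eta G_1),$$

where

$$G_0=\tfrac12p_i+p_{i'}+\tfrac12\tau,$$

$$G_1=\kappa\tau+\tfrac12\sum_{j\ge1}\big(r_{ij}-2\tau R_j(s^k)\big)+\sum_{j\ge1}\big(r_{i'j}-\tau R_j(s^{k-1})\big).$$

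At $a^{k+1}$ we have $P=1$, $G_0=11/4$ and $0\le G_1\le4$. So the value of $\delta_{S_k}$ there lies in $(-3t_k,0)$.

Now let $x\in S_k\cap D$, and put $z=(p_i-2\tau)+(2-p_{i'})$. Both summands are nonnegative, and $0\le p_i-1\le2-p_{i'}$. Hence

$$G_0=\tfrac{11}4+\tfrac34(p_i-1)-\tfrac14(p_i-2\tau)-(2-p_{i'})\le\tfrac{11}4-\tfrac z4,\qquad |2\tau-1|\le z.$$

The vector $r_i-2\tau R(s^k)$ is nonnegative and has sum $p_i-2\tau\le z$. Therefore $\|r_i-R(s^k)\|_1\le2z$, and (10) gives

$$r_{i'j}\le2R_j(s^{k+1})+7\Lambda z\qquad(1\le j\le d).\tag{16}$$

Consequently

$$G_1(x)-G_1(a^{k+1})\le\big(\tfrac32+\tfrac12+7d\Lambda+\tfrac12\big)z\le10d\Lambda z.$$

As $10d\Lambda\eta=1/5$ and $P\le1$, we get $\delta_{S_k}(x)-\delta_{S_k}(a^{k+1})\ge t_kz/20$. So every minimizer has $z=0$.

If $z=0$, then $p_{i'}=2$, $p_i=1$ and $\tau=1/2$. By (6), $y_i\ge E(s^k)$, and both vectors have the same sum, so they are equal. Moreover

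$$\delta_{S_k}(x)-\delta_{S_k}(a^{k+1})=\eta t_k\sum_{j\ge1}\big(2R_j(s^{k+1})-r_{i'j}\big).$$

By (16) every term is nonnegative, so at a minimizer every term vanishes. The equations (8) then determine the remaining coordinates, and $x=a^{k+1}$. □

**Lemma 5.3** *Let $k+1<N$, and let $S'\ne S_{k+1}$ be a child of the radial division of $S_k$ at $a^{k+1}$. Then $S'$ contains a probe, $\mu(S')\ge0$, and every solution of its master program satisfies $h\le1/4$.*

**Proof:** The points $0$, $a^k$ and $a^{k+1}$ are vertices of $S'$, so $\zeta=(a^k+a^{k+1})/3$ lies in $S'$. Its registers are $E(s^k)$ and $\frac13E(s^{k-1})+\frac23E(s^{k+1})$, and $t(\zeta)=t_k/2$. Thus ζ is a probe.

The simplex $S'$ lacks one $r$- or $g$-vertex $6e$. Among its vertices, only $a^k$ and $a^{k+1}$ have a nonzero coordinate $e$, and that coordinate is at most 2. By (9), these two vertices have total weight at least $1/(6d)$ in every point of $S'\cap D$. Hence

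$$t_k/(12d)\le t\le t_k\quad\text{on }S'\cap D.$$

This gives the following bounds for the costs in $S'$:

- By (12), $a^k$ and $a^{k+1}$ cost at least $\big(\frac{3K-6}{12d}-3\big)t_k\ge72d\,t_k$.
- The $r$-vertices cost at least $-12t_k$.
- The origin and the $g$-vertices have nonnegative costs.
- The $h$-vertices cost at least $6K't_k/(12d)=36Kt_k$.

The total weight of the $h$-vertices in $x$ is $h(x)/6$. Therefore

$$\delta_{S'}(x)\ge12t_k-12t_k+6Kt_k\,h(x)\ge0\qquad(x\in S'\cap D).$$

On the other hand, (13) gives $\mu(S')\le c_{S'}(a^k)\le B(a^k,\zeta)\le\frac32Kt_k$. So every minimizer has $h\le1/4$. □

### Upper bound estimation

**Lemma 5.4** *Let $S$ be a simplex $S_k$ with $k<N$, or a simplex $S'$ as in Lemma 5.3. Then every solution of every vertex program for $S$ satisfies $h\le1/4$.*

**Proof:** The simplex $S$ contains a probe ζ. On $D$ we have $P-(1-\alpha)h\ge\alpha h$. The table and (11) thus show that, for every vertex $v$ of $S$,

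$$B^0(v,\xi)-B^0(v,\zeta)\ge\alpha h(\xi)\qquad(\xi\in D).$$

A solution ξ satisfies $B(v,\xi)\le B(v,\zeta)$. By (14), $\alpha h(\xi)\le\alpha/4$. □

**Proof of Theorem 5.1:** We show by induction that, for each $k<N$, the following holds after $k-1$ divisions: $S_k$ has just been bounded, and all other undivided simplices are of the kind described in Lemma 5.3. This is clear for $k=1$.

Suppose that it holds for $k$ and that $k+1<N$. By Lemmas 5.2–5.4, all points computed so far have $h\le1/4$. Hence (15) gives

$$\gamma\ge\tfrac94-10\alpha>2.$$

The simplex $S_k$ is the only undivided one with a negative bound. So the stopping test fails and $S_k$ is selected. By Lemma 5.2 and (7), it is divided radially at $a^{k+1}$. This completes the induction.

(a) After $N-2$ divisions, the master program for $S_{N-1}$ has returned $a^N$. Since $h(a^N)=1$, (15) gives $\gamma\le10\alpha$. All undivided simplices have bounds above $-3t_1$. As $10\alpha+3t_1<\varepsilon$, the algorithm stops.

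(b) If $N=\infty$, the run is infinite and $\gamma>2$ throughout. Some nonhalting configuration $s$ has a halting successor $s'$, since otherwise the halting problem would be trivial. The point with $t=0$ and registers $2E(s')$ and $E(s)$ is feasible and has $h=1$. By (15), $f^*\le10\alpha<1$. □

**Remark 5.1**

(a) The starting simplex $S^0$ is the unit simplex with the origin moved to $e^1/2$. If the origin is a vertex, its vertex program has a zero objective and may return any feasible point, including an optimal one. Moving this vertex makes Theorem 5.1 independent of the way ties are broken.

(b) The simplices $S_k$ of Sections 4 and 5 are never bisected. Both negative results therefore hold for pure ω-subdivision with the bound of [5] as well.

(c) Both constructions depend on exact ties on the limiting face, as Lemma 3.1 shows they must. By Theorem 3.2, an arbitrarily small random perturbation of $q$ with a density restores termination with probability one.

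## References

1. V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou, and J.N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," Theoretical Computer Science, vol. 255, pp. 687–696, 2001.
2. P.J.C. Dickinson, "On the exhaustivity of simplicial partitioning," Journal of Global Optimization, vol. 58, pp. 189–203, 2014.
3. Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms, 2015.
4. J. Fearnley and R. Savani, "The complexity of the simplex method," in Proceedings of the 47th ACM Symposium on Theory of Computing, 2015.
5. R. Horst and N.V. Thoai, "A new algorithm for solving the general quadratic programming problem," Computational Optimization and Applications, vol. 5, pp. 39–48, 1996.
6. B. Jaumard and C. Meyer, "On the convergence of cone splitting algorithms with ω-subdivisions," Journal of Optimization Theory and Applications, vol. 110, pp. 119–144, 2001.
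7. P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," Theoretical Computer Science, vol. 132, pp. 113–128, 1994.
8. T. Kuno and T. Ishihama, "A generalization of ω-subdivision ensuring convergence of the simplicial algorithm," Computational Optimization and Applications, vol. 64, pp. 535–555, 2016.
9. M. Locatelli and U. Raber, "On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions," Journal of Optimization Theory and Applications, vol. 107, pp. 69–79, 2000.
10. M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall: Englewood Cliffs, 1967.
11. U. Raber, Nonconvex All-Quadratic Global Optimization Problems: Solution Methods, Application and Related Topics, Dissertation, University of Trier, 1999.
12. H. Tuy, "Effect of the subdivision strategy on convergence and efficiency of some global optimization algorithms," Journal of Global Optimization, vol. 1, pp. 23–36, 1991.
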